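# Aggregated Counterfactual Prediction: Minimax Conditional Coverage in Tucker Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions are often evaluated through a prediction interval for the average of $m$ missing control outcomes, learned from $n$ complete tensors. Kong, Li, Mao, and Wu (2026) bound the conditional coverage error of such intervals by $\sqrt m$ times a nonparametric rate, plus an early-stopping term. We determine how far this guarantee can be improved in their Tucker factor model. For prediction sets with $J$ endpoints, the minimax error is $\delta(\delta+m^{-1/2})^{J-1}$ up to logarithms, where $\delta=n^{-1/(r+1)}+\sqrt{m/n}$ under strong factors and $r$ is the core dimension. The bounds match when $m$ grows polynomially, loading estimation does not dominate, and the mask satisfies a condition met by standard panel designs. For two-sided intervals and $r\ge3$, aggregation first lowers the error, to the square of the nonparametric rate, and then raises it as $m/n$. No method with finitely many endpoints is uniformly calibrated unless $m=o(n)$. The upper bound uses a recalibration that applies to any conditional generator.

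## 1. Introduction

An intervention is usually judged by its average effect on many units. The treated outcomes are observed, so the uncertainty lies in the average of the missing control outcomes. A useful prediction interval for this average should have its stated coverage given the data in hand.

Kong et al. (2026) construct such intervals by conditional diffusion in a Tucker factor model. With $n$ training tensors, $m$ analysis tensors, and core dimension $r$, the coverage bound in their Section 4.4 is at best of order
$$\sqrt m\,n^{-5/(6r+30)}+n^{-1/(9r+45)}.\tag{1.1}$$
It increases with $m$ and is uninformative once $m\ge n^{5/(3r+15)}$. A more accurate generator would improve the exponents, but the argument would still multiply its error by $\sqrt m$.

The optimal error has a different shape. For two-sided intervals, strong factors, and $r\ge3$, Theorem 4.2 gives the following rates up to logarithms.

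| Number of aggregated outcomes | Minimax conditional coverage error |
|---|---|
| $n^\gamma\le m\le n^{2/(r+1)}$, for any fixed $\gamma>0$ | $n^{-1/(r+1)}m^{-1/2}$ |
| $n^{2/(r+1)}\le m\le n^{(r-1)/(r+1)}$ | $n^{-2/(r+1)}$ |
| $n^{(r-1)/(r+1)}\le m\le n$ | $m/n$ |

Aggregation suppresses errors in the variance and higher cumulants, and a suitably placed interval is insensitive to first order to an error in the mean. The common part of the error in the mean does not average out, and it eventually dominates.

### 1.1. Contributions

First, we give a recalibration that converts estimates of finitely many conditional moments into prediction sets with higher-order coverage. For a generator of accuracy $\varepsilon$, it replaces the term $\sqrt m\,\varepsilon$ by $\varepsilon/\sqrt m+\varepsilon^2+n^{-1/2}+m/n$ and removes the early-stopping term.

Second, we prove a lower bound for every procedure whose output has at most $J$ endpoints. The bound has no logarithmic loss and holds even when the loadings and noise variances are known.

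Third, we show that the bounds match for every fixed $J$ and every factor strength, under the conditions of Theorem 4.2. Each additional endpoint gains exactly one factor $\delta+m^{-1/2}$.

### 1.2. Related Literature

**Diffusion models and conditional generation.** Chen et al. (2023) and Fu et al. (2024) derive distributional guarantees from score estimation. Kong et al. (2026), the closest work, extend this analysis to masked tensors. The model and the coverage criterion used here are theirs.

**Conditional coverage.** Beran (1992) shows that training-conditional coverage in regular parametric models usually cannot converge faster than $n^{-1/2}$. For a single response, Ohn (2026) proves that the minimax conditional coverage error is the nonparametric regression rate, under a restriction on volume. He also notes that finely fragmented sets can attain coverage without data, which is why we count endpoints. We show that aggregation permits errors polynomially smaller than the regression rate.

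**Prediction for aggregates.** Lee et al. (2024) give distribution-free sets for functions of a batch of outcomes, with marginal coverage. Schulman et al. (2026) document coverage failures when unit-level predictions of causal foundation models are aggregated. We study the optimal conditional coverage error as a function of the batch size.

**Tools.** One-step bias correction is standard in semiparametric inference (Chernozhukov et al. 2018). Cancellation of first-order errors in two-sided intervals is familiar from Edgeworth theory (Hall 1992). Lemma 3.1 is an instance of the Markov moment problem (Krein and Nudel'man 1977). The cosine prior in the lower bound is the one commonly used with the van Trees inequality (Tsybakov 2009).

**Organization.** Section 2 states the model. Section 3 constructs the prediction sets, and Section 4 establishes their optimality. Section 5 concludes. The Appendix contains all proofs.

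**Notation.** We write $|\cdot|$ for the Euclidean norm and $L=\log n$. The symbol $Z$ denotes a standard normal variable or vector, $\phi$ and $\Phi$ are the normal density and distribution function, and $\mathrm{He}_k$ is the $k$th Hermite polynomial. Constants $c,C$ depend only on the fixed quantities $D,r,J,\alpha,\gamma,C_0$ introduced below. The notation $\widetilde O$ also hides a fixed power of $L$.

## 2. Tucker Counterfactual Models: Preliminaries

### 2.1. Control-World Model

A vectorized $p_1\times\cdots\times p_D$ tensor of control outcomes satisfies
$$x_0=Af+\sigma\mathbf e,\qquad A=A_D\otimes\cdots\otimes A_1,\qquad A_d^\top A_d=I_{r_d}.$$
Here $r=\prod_d r_d\ge2$, and $\sigma=\prod_dp_d^{-\beta_d/2}$ with $\beta_d\in[0,1]$ measures factor strength. Put $p_{\max}=\max_dp_d$. A fixed mask divides the coordinates into a treated region $\mathcal T$ and a control region $\mathcal C$, with coordinate projections $M_{\mathcal T}$ and $M_{\mathcal C}$.

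**Assumption 2.1 (Factor model).** The noise $\mathbf e\sim\mathcal N(0,\Sigma)$ is independent of $f$, where $\Sigma=\Sigma_D\otimes\cdots\otimes\Sigma_1$ and each $\Sigma_d$ is diagonal with entries in $[1/C_0,C_0]$. The core $f$ has mean zero and covariance eigenvalues in $[1/C_0,C_0]$. Its density satisfies $p_{\rm core}(f)\le C_0e^{-|f|^2/C_0}$ for $|f|\ge C_0$.

Let $\alpha_t=e^{-t/2}$ and $x_{\mathcal T,t}=M_{\mathcal T}\{\alpha_tx_0+(1-\alpha_t^2)^{1/2}Z\}$. Define
$$\Lambda_{\mathcal C}=\sigma^{-2}M_{\mathcal C}\Sigma^{-1},\qquad \Lambda_t=M_{\mathcal T}\{(e^t-1)I+\sigma^2\Sigma\}^{-1},\qquad V_t=\alpha_t^2\{A^\top(\Lambda_{\mathcal C}+\Lambda_t)A\}^{-1}.$$
The core regression is $\xi(g,t)=\mathbb E(\alpha_tf\mid g_t=g)$, where $g_t\mid f\sim\mathcal N(\alpha_tf,V_t)$.

**Assumption 2.2 (Core regression).** Let $0<t_0\le1\le T$ and $R=C_R\sqrt L$. On $[-R,R]^r\times[t_0,T]$, we have $V_t\preceq C_0I$ and $|\xi(0,t)|\le C_0$, and $\xi$ is $C_0$-Lipschitz in $g$ and $C_0R$-Lipschitz in $t$.

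These are the assumptions of Kong et al., with one qualification. They treat the Lipschitz constant in $t$ as fixed. In their own Gaussian example $\partial_t\xi$ is linear in $g$, so this constant is proportional to $R$. We allow that growth, which changes their bounds only by logarithms. Our lower bound uses the allowance, and our upper bounds use no regularity in $t$.

### 2.2. Weighted Summaries and Conditional Coverage

Fix a unit vector $w$ supported on $\mathcal T$. Write $X=M_{\mathcal C}x_0$ for the observed outcomes and $U=w^\top x_0$ for the missing summary.

**Assumption 2.3 (Anti-concentration).** The conditional density of $U$ given $X$ is at most $C_0$.

This is the density condition of Kong et al. for one tensor, with a constant bound. Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1–2.3. We take $C_0$ large in terms of $(r,J)$, and then $C_R$ sufficiently large.

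We observe $n$ independent complete tensors and the control parts $X_1,\dots,X_m$ of $m$ further independent tensors. The target is $V=m^{-1}\sum_{\ell=1}^mU_\ell$. Let $\mathcal D$ denote all observed data and any auxiliary randomness. For fixed $\alpha\in(0,1)$ and $J\ge1$, define
$$\mathcal R_J=\inf_{\widehat S}\sup_{P\in\mathcal P}\mathbb E\bigl|\mathbb P(V\in\widehat S\mid\mathcal D)-(1-\alpha)\bigr|.$$
The infimum is over $\mathcal D$-measurable subsets of $\mathbb R$ with at most $J$ boundary points. Thus $J=1$ gives one-sided bounds, and $J=2$ includes all intervals. The rates are expressed through
$$\rho_J(\delta)=\min\{1,\ \delta(\delta+m^{-1/2})^{J-1}\},\qquad N_q=\min\{n^{q/(q+2)},\ \sigma^{-q}\}.$$

## 3. Learning Calibrated Prediction Sets

This section constructs prediction sets from pilot estimates of conditional moments, bounds their coverage error, and gives two choices of pilot.

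### 3.1. Corrected Cumulants and Endpoint Selection

Fix $\gamma\in(0,1)$ and set $K=\lceil2J/\gamma\rceil+1$. Let $\mu_j(x)=\mathbb E(U^j\mid X=x)$ and $\mu=(\mu_1,\dots,\mu_K)$. A *pilot* is an estimate $\widehat\mu$, computed from half of the training sample, with $|\widehat\mu_j|\le L^j$.

Let $\mathsf k_j$ be the polynomial expressing the $j$th cumulant in terms of moments. The conditional cumulants of $mV$ are $\kappa_j=\sum_\ell\mathsf k_j(\mu(X_\ell))$. Write $(X_i',U_i')$, $i\le n'$, for the other half of the training sample, and let $\mathbf U_i'$ collect the first $K$ powers of $U_i'$. Set
$$\widehat\kappa_j=\sum_{\ell=1}^m\mathsf k_j(\widehat\mu(X_\ell))+\frac m{n'}\sum_{i=1}^{n'}\nabla\mathsf k_j(\widehat\mu(X_i'))^\top\{\mathbf U_i'-\widehat\mu(X_i')\}.$$
With $\widehat s=\widehat\kappa_2^{1/2}$, we estimate the distribution function of $W=(mV-\widehat\kappa_1)/\widehat s$ by
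$$\widehat F(x)=\Phi(x)-\frac1{2\pi}\int_{|u|\le L^2}e^{-iux}\,\frac{\widehat\varphi(u)-e^{-u^2/2}}{iu}\,du,\qquad\widehat\varphi(u)=\exp\Bigl\{\sum_{j=2}^K\frac{\widehat\kappa_j(iu)^j}{j!\,\widehat s^{\,j}}\Bigr\}.$$
The endpoints $b_1<\dots<b_J$ are chosen to solve
$$\sum_{i=1}^J(-1)^{J-i}\widehat F^{(k)}(b_i)=(1-\alpha)\mathbf 1\{k=0\},\qquad k=0,\dots,J-1.\tag{3.1}$$
For $J=2$, this asks for mass $1-\alpha$ and equal density at the two endpoints.

**Lemma 3.1 (Gaussian endpoints).** *With $\Phi$ in place of $\widehat F$, system (3.1) has a solution $b_1^*<\dots<b_J^*$ at which its Jacobian is nonsingular.*

Let $\widehat b$ be the unique solution of (3.1) in a sufficiently small fixed ball around $b^*$. The prediction set is
$$\widehat S=\Bigl\{v:\ \prod_{i=1}^J\Bigl(\frac{mv-\widehat\kappa_1}{\widehat s}-\widehat b_i\Bigr)\le0\Bigr\}.$$
If $\widehat\kappa_2\le0$ or there is no unique solution, set $\widehat S=\mathbb R$.

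### 3.2. A Moment-to-Coverage Transfer Bound

**Theorem 3.1 (Coverage after recalibration).** *Suppose Assumptions 2.1 and 2.3 hold and $n^\gamma\le m\le n$. Condition on a pilot with $\mathbb E|\widehat\mu(X)-\mu(X)|^2\le\varepsilon^2$. Then*
$$\mathbb E\bigl|\mathbb P(V\in\widehat S\mid\mathcal D)-(1-\alpha)\bigr|=\widetilde O\Bigl\{\rho_J\bigl(\varepsilon+\sqrt{m/n}\bigr)\Bigr\}.\tag{3.2}$$

With $\delta=\varepsilon+\sqrt{m/n}$, the error in the $j$th normalized cumulant is of order $\delta(\delta+m^{-1/2})^{j-1}$. Equations (3.1) cancel all contributions of order below $J$.

### 3.3. Pilot Estimates

**Corollary 3.1 (Recalibrating a generator).** *Suppose Assumptions 2.1 and 2.3 hold and $n^\gamma\le m\le n$. Let $t\in[0,1]$, and let $\widehat P(\cdot\mid X)$ be a generator, trained on the first half, such that*
$$\mathbb E_X\operatorname{KL}\{\mathcal L(x_{\mathcal T,t}\mid X)\,\|\,\widehat P(\cdot\mid X)\}\le\varepsilon^2.$$
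*Then $\widehat P$ yields a pilot for which (3.2) holds.*

The hypothesis has the form of the recovery guarantee in Section 4.2 of Kong et al. The stopping time does not appear in the conclusion, because known Gaussian noise can be removed exactly from moments.

**Proposition 3.1 (Conditional moment estimation).** *There is a pilot such that, uniformly over $\mathcal P$ and with probability at least $1-n^{-J}$,*
$$\mathbb E_X|\widehat\mu(X)-\mu(X)|^2=\widetilde O\{(N_{r-1}+p_{\max})/n\}.$$

The loadings and variances are unknown here. The pilot is least squares over a large finite class, and we do not claim that it is computationally efficient.

## 4. Limits of Counterfactual Coverage

This section shows that Theorem 3.1 and Proposition 3.1 together give the minimax rate.

### 4.1. A Lower Bound for Sets with $J$ Endpoints

Say that the design $(\mathcal T,w)$ *admits visibility $q$* if some choice of loadings has three properties: every column of $A$ is supported in $\mathcal T$ or in $\mathcal C$, exactly $q$ columns are supported in $\mathcal C$, and $w$ is a column.

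For example, consider a panel with at least $r_1-1$ untreated rows and $r_2-1$ untreated columns. Let $w$ be the normalized indicator of a treated rectangle. Normalized indicators of its sides, together with coordinate vectors of those rows and columns, give visibility $r-1$. This covers simultaneous, staggered, and switchback designs with enough control units and pretreatment periods.

**Theorem 4.1 (Lower bound).** *Suppose the design admits visibility $q\ge1$. There are constants $c,m_0$ such that, for all $n\ge2$ and $m\ge m_0$,*
$$\mathcal R_J\ge c\,\rho_J\Bigl(\sqrt{(N_q+m)/n}\Bigr).$$
*In particular, $\mathcal R_J\to0$ requires $m/n\to0$.*

If all $r_d\ge2$, every mask with both regions nonempty admits some $q\ge1$ for each single-cell weight: use coordinate vectors as loadings. The barrier at $m\asymp n$ therefore applies to all such masks.

### 4.2. The Minimax Rate

**Theorem 4.2 (Minimax conditional coverage).** *Let $m\ge\max(n^\gamma,m_0)$. For every design,*
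$$\mathcal R_J=\widetilde O\Bigl\{\rho_J\Bigl(\sqrt{(N_{r-1}+p_{\max}+m)/n}\Bigr)\Bigr\}.$$
*If the design admits visibility $r-1$ and $p_{\max}\le C(N_{r-1}+m)$, then*
$$c\,\rho_J(\delta_*)\le\mathcal R_J\le CL^{C}\rho_J(\delta_*),\qquad\delta_*=\sqrt{(N_{r-1}+m)/n}.$$
*Under the same conditions, the minimax expected Kolmogorov error for the conditional distribution function of $V$ is $\min(1,\delta_*)$ up to logarithms.*

**Remark 4.1 (Factor strength).** If $\sigma\le n^{-1/(r+1)}$, then $\delta_*\asymp n^{-1/(r+1)}+\sqrt{m/n}$. For $m\le n$ and $J=2$, the rate is
$$n^{-1/(r+1)}m^{-1/2}+n^{-2/(r+1)}+n^{-1/2}+m/n,$$
which gives the table in Section 1. The dimension conditions hold, for instance, when $r\ge3$, $D=2$, $p_1=p_2\asymp\sqrt n$, and $\beta_1=\beta_2=1$. Relative to (1.1), the best exponent rises from $1/(9r+45)$ to $2/(r+1)$. For weaker factors, $n^{-1/(r+1)}$ is replaced by $\sigma^{-(r-1)/2}n^{-1/2}$.

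## 5. Conclusion

After recalibration, moderate aggregation improves conditional coverage. The limit on aggregation is set by the training sample size and not by the nonparametric rate. When the number of averaged units is comparable to the number of training units, no interval is conditionally calibrated uniformly over the model.

We have not determined the logarithmic factors, the rate for subpolynomial $m$, or the rate when $p_{\max}\gg N_{r-1}+m$. Designs in which the observed outcomes determine $U$ up to a vanishing error violate Assumption 2.3 and need a separate analysis.

# Appendix: Technical Proofs

Notation introduced within a proof is local to it. In the upper bounds, $n$ is sufficiently large, and *negligible* means smaller than every fixed power of $1/n$. By Assumption 2.1, $|f|$ and $U$ are uniformly sub-Gaussian.

## EC.1. Proof of Lemma 3.1

Over polynomials $Q$ of degree below $J$, minimize
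$$\mathbb E\{Q(Z)-Z^J\}_+-(1-\alpha)\mathbb E\{Q(Z)-Z^J\}.$$
The objective is differentiable and is at least $\min(\alpha,1-\alpha)\mathbb E|Q(Z)-Z^J|$, so a minimizer exists. Put $S=\{x:x^J-Q(x)\le0\}$. The first-order conditions say that $\mathbf 1_S-(1-\alpha)$ is orthogonal in $L^2(\phi)$ to all polynomials of degree below $J$.

This function must change sign at least $J$ times, since otherwise one such polynomial would share its sign. Hence $x^J-Q(x)$ has $J$ simple real roots $b_i^*$. Because $\phi^{(k)}=(-1)^k\mathrm{He}_k\phi$, orthogonality gives $\int_S\phi^{(k)}=(1-\alpha)\mathbf 1\{k=0\}$ for $k<J$. This is (3.1).

Up to signs of rows and columns, the Jacobian has entries $\phi(b_i^*)\mathrm{He}_k(b_i^*)$. Its determinant is a nonzero multiple of a Vandermonde determinant. $\square$

## EC.2. Proof of Theorem 3.1

Put $\delta=\varepsilon+\sqrt{m/n}$, $\eta=\delta+m^{-1/2}$, and $\rho=\delta\eta^{J-1}$. We may assume $\delta\le1$. Note that $\rho\ge n^{-J/2}$.

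*Step 1: cumulant errors.* Let $\Delta_j=m^{-j/2}(\widehat\kappa_j-\kappa_j)$. We claim that, for every fixed $s\ge1$,
$$\mathbb E|\Delta_j|^s=\widetilde O(\delta\eta^{js-1}).\tag{EC.1}$$

Clipping $\mu_j$ to $[-L^j,L^j]$ changes it negligibly in every fixed moment. Thus $\mathbb E|\widehat\mu-\mu|^s=\widetilde O(\delta^2)$ for $s\ge2$. The Taylor expansion of $\mathsf k_j$ about $\widehat\mu$ is finite and has coefficients $\widetilde O(1)$. Hence $d_j=\mathsf k_j(\widehat\mu)-\mathsf k_j(\mu)$ satisfies $\mathbb E|d_j|^s=\widetilde O(\delta^2)$ for $s\ge2$.

Write the correction term in $\widehat\kappa_j$ as $mB_j$. Then
$$\widehat\kappa_j-\kappa_j=\sum_\ell\{d_j(X_\ell)-\mathbb Ed_j\}+m(B_j-\mathbb EB_j)+m(\mathbb Ed_j+\mathbb EB_j).$$
The last bracket equals
$$-\mathbb E\{\mathsf k_j(\mu)-\mathsf k_j(\widehat\mu)-\nabla\mathsf k_j(\widehat\mu)^\top(\mu-\widehat\mu)\}.$$
It is zero for $j=1$ and $\widetilde O(\delta^2)$ otherwise. Its contribution to $\Delta_j$ is therefore $\widetilde O(\delta\eta^{j-1})$.

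Let $\sqrt m\,Y_j$ be the sum of the first two terms. For $s\ge2$, Rosenthal's inequality gives
$$\mathbb E|Y_j|^s=\widetilde O\{\delta^s+\delta^2m^{1-s/2}+(m/n)^{s/2}\}=\widetilde O(\delta\eta^{s-1}).$$
Jensen's inequality gives the same final bound for $1\le s<2$. The contribution of $Y_j$ to $\Delta_j$ is $m^{-(j-1)/2}Y_j$, so (EC.1) follows.

In particular,
$$\Theta:=\sum_{j\le K}|\Delta_j|^{\max(1,J/j)}\quad\text{satisfies}\quad\mathbb E\Theta=\widetilde O(\rho).$$

*Step 2: existence of the endpoints.* Let $\mathcal E$ be the event that $\max_j|\Delta_j|\le L^{-3K}$ and $\mathbb E(|U_\ell|^{K+1}\mid X_\ell)\le L^{K+1}$ for all $\ell$. Markov's inequality, (EC.1) with $s=J$, and sub-Gaussianity give $\mathbb P(\mathcal E^c)=\widetilde O(\rho)$. We now work on $\mathcal E$.

A density bounded by $C_0$ has variance at least $1/(12C_0^2)$. Hence $cm\le\widehat s^{\,2}\le2mL^2$. Also $|\kappa_j|\le CmL^j$, so $|\widehat\kappa_j|/\widehat s^{\,j}\le CL^{-3K}$ for $j\ge3$. Therefore $\widehat\varphi(u)=e^{-u^2/2}\{1+o(1)\}$ uniformly on $|u|\le L^2$, with relative error at most $CL^{-3K}(|u|^3+|u|^K)$. It follows that $\widehat F^{(k)}-\Phi^{(k)}=o(1)$ uniformly for $k\le J$.

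Write (3.1) as $G(b)=0$, and let $\mathsf J$ be the Jacobian in Lemma 3.1. The map $b\mapsto b-\mathsf J^{-1}G(b)$ is then a contraction of a small fixed ball around $b^*$. Thus $\widehat b$ exists and is unique there.

*Step 3: high frequencies.* Let $\varphi$ and $F$ be the conditional characteristic and distribution functions of $W$. Let $\varphi_\ell$ be the conditional characteristic function of $U_\ell$.

We use Statulevičius's inequality (see Bobkov et al. 2012): a law with density at most $M$ and variance $v$ has characteristic function bounded in modulus by $\exp\{-cM^{-2}\min(u^2,1/v)\}$, with $c$ absolute.

For $|u|\ge L^2$, this gives $|\varphi_\ell(u/\widehat s)|\le e^{-cL^2/m}$. Apply this bound to $m-2$ factors. For the other two, use Cauchy–Schwarz and Plancherel's bound $\int|\varphi_\ell|^2\le2\pi C_0$. We obtain
$$\int_{|u|>L^2}|\varphi(u)|\,du\le C\widehat s\,e^{-cL^2},$$
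which is negligible.

*Step 4: low frequencies.* For $|u|\le L^2$, we have $|\varphi_\ell(u/\widehat s)-1|\le1/2$. On this range the derivative of order $K+1$ of $\log\varphi_\ell$ is at most $CL^{K+1}$. Since $m^{-(K-1)/2}\le n^{-J}$, Taylor's theorem gives
$$\frac{\varphi(u)}{\widehat\varphi(u)}=\exp\Bigl\{\sum_{j=1}^Ke_j(iu)^j+\widetilde O(|u|n^{-J})\Bigr\},\qquad e_j=\frac{\kappa_j-\widehat\kappa_j}{j!\,\widehat s^{\,j}},\quad|e_j|\le C|\Delta_j|.$$
The terms with $j\ge J$ and the remainder contribute a factor $1+\widetilde O\{|u|(\Theta+n^{-J})\}$.

For the other terms, put $\tau=\max_{j<J}|e_j|^{1/j}$, so that $\tau\le CL^{-3}$ and $\tau^J\le C\Theta$. The entire function $\exp(\sum_{j<J}e_j\zeta^j)$ is bounded by $e^J$ on $|\zeta|\le1/\tau$. By Cauchy's estimates, its Taylor coefficients satisfy $|a_k|\le e^J\tau^k$. Hence
$$\frac{\varphi(u)}{\widehat\varphi(u)}=1+\sum_{k=1}^{J-1}a_k(iu)^k+\widetilde O\{|u|(\Theta+n^{-J})\}.$$
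Fourier inversion and Step 3 now give, uniformly in $x$,
$$F(x)=\widehat F(x)+\sum_{k=1}^{J-1}(-1)^ka_k\widehat F^{(k)}(x)+\widetilde O(\Theta+n^{-J}).\tag{EC.2}$$

The conditional coverage is $\sum_i(-1)^{J-i}F(\widehat b_i)$. By (3.1) and (EC.2), it equals $1-\alpha+\widetilde O(\Theta+n^{-J})$. Taking expectations and adding $\mathbb P(\mathcal E^c)$ proves the theorem. $\square$

## EC.3. Proof of Corollary 3.1

Let $Y=w^\top x_{\mathcal T,t}/\alpha_t=U+(e^t-1)^{1/2}Z$. The real polynomial
$$\mathsf h_j(y)=\mathbb E\{y+i(e^t-1)^{1/2}Z\}^j$$
satisfies $\mathbb E\{\mathsf h_j(Y)\mid x_0\}=U^j$. Let $\bar{\mathsf h}_j$ be $\mathsf h_j$ clipped to $[-L^j,L^j]$. Since $Y$ is sub-Gaussian, $\mathbb E\{\bar{\mathsf h}_j(Y)\mid X\}-\mu_j(X)$ is negligible in $L^2$.

Define $\widehat\mu_j(X)$ as the mean of $\bar{\mathsf h}_j(Y)$ under $\widehat P(\cdot\mid X)$. By Pinsker's inequality, its $L^2$ error is at most $CL^j\varepsilon$ plus a negligible term. Apply Theorem 3.1. $\square$

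## EC.4. Proof of Proposition 3.1

We may assume $p_{\max}\le n$, since otherwise the zero pilot suffices. Fix $j\le K$.

*Step 1: a sufficient statistic.* Set
$$H=A^\top\Lambda_{\mathcal C}A,\qquad H'=A^\top\Lambda_1A,\qquad\Omega=H+H',\qquad z(X)=\Omega^{-1}A^\top\Lambda_{\mathcal C}X.$$
Then $H'\preceq CI$ and $cI\preceq\Omega\preceq C\sigma^{-2}I$. Given $f$, we have $\Omega\{z(X)-f\}\sim\mathcal N(-H'f,H)$. Hence $\Omega^{1/2}\{f-z(X)\}$ is uniformly sub-Gaussian. Assumption 2.3 gives
$$\frac1{12C_0^2}\le\mathbb E\{U-w^\top Az(X)\}^2\le\frac C{\lambda_{\min}(\Omega)},$$
so $\lambda_{\min}(\Omega)\le C$.

Let $\tilde x=x_{\mathcal T,1}/\alpha_1$. For any $z\in\mathbb R^r$, define a law $P_z$ of $(f,\tilde x)$ as follows. The core has density proportional to $p_{\rm core}(f)\exp(f^\top\Omega z-f^\top Hf/2)$, and $\tilde x\mid f$ follows the model. Then $P_{z(X)}$ is the conditional law given $X$. Put $\mathsf m(z)=\mathbb E_z\bar{\mathsf h}_j(w^\top\tilde x)$, with $\bar{\mathsf h}_j$ as in Section EC.3 at $t=1$. Thus $\mathsf m(z(X))-\mu_j(X)$ is negligible in $L^2$.

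Call $z$ *good* if $|z|\le C\sqrt L$ and $\mathbb E_z\exp\{c|\Omega^{1/2}(f-z)|^2\}\le n^3$. By sub-Gaussianity and Markov's inequality, $z(X)$ is good with probability at least $1-Cn^{-3}$.

*Step 2: analyticity.* Let $z$ be good, and let $v\in\mathbb C^r$ satisfy $|\Omega^{1/2}v|\le1/L$. Put $Y_v=\exp\{(f-z)^\top\Omega v\}$. Splitting at $|\Omega^{1/2}(f-z)|=C\sqrt L$ shows that $\mathbb E_z|Y_v-1|^2\le1/4$. Therefore
$$\mathsf m(z+v)=\frac{\mathbb E_z\{\bar{\mathsf h}_j(w^\top\tilde x)Y_v\}}{\mathbb E_zY_v}$$
extends holomorphically to these $v$ and is bounded by $3L^j$. For real such $v$, Cauchy–Schwarz also gives $P_{z+v}(E)\le3P_z(E)^{1/2}$ for every event $E$.

*Step 3: a Lipschitz bound.* Let $z,z'$ be good, and let $v$ be real as in Step 2. We claim that
$$|\mathsf m(z')-\mathsf m(z+v)|=\widetilde O(|z'-z-v|+n^{-2}).\tag{EC.3}$$

Put $b=A^\top\Lambda_1\tilde x$ and
$$\Psi(y)=\log\int p_{\rm core}(f)\exp(f^\top y-f^\top\Omega f/2)\,df.$$
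Under $P_z$, the density of $\tilde x$ is proportional to $e^{\Psi(\Omega z+b)}$ times a Gaussian density that does not depend on $z$. Moreover,
$$\nabla\Psi(\Omega z+b)=\alpha_1^{-1}\xi\bigl(\alpha_1(z+\Omega^{-1}b),1\bigr).$$

Since $b\mid f\sim\mathcal N(H'f,H')$, the event $|b|\le C\sqrt L$ has probability at least $1-n^{-4}$ under $P_z$ and $P_{z'}$. By Step 2, it has probability at least $1-3n^{-2}$ under $P_{z+v}$.

On this ball, the relevant arguments of $\xi$ lie in $[-R,R]^r$. The log-likelihood ratio of $\tilde x$ between $P_{z'}$ and $P_{z+v}$ is a function of $b$, and Assumption 2.2 bounds its gradient by $C_0|z'-z-v|$. Its oscillation is thus at most $C\sqrt L\,|z'-z-v|$. This bounds the total variation distance between the two laws conditioned on the ball, and (EC.3) follows.

*Step 4: a finite approximating class.* Choose an orthogonal $O$ such that $O\Omega O^\top$ is diagonal, with its smallest entry first. Then
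$$Oz(X)=G(\Gamma_D\otimes\cdots\otimes\Gamma_1)^\top X,\qquad G=\sigma^{-2}O\Omega^{-1},\quad\Gamma_d=\Sigma_d^{-1}A_d.$$
These matrices have $O(p_{\max})$ entries in total, each bounded by $Cn^D$. Round them to a grid of mesh $n^{-C}$. The resulting linear map $y(X)$ satisfies $|y(X)-Oz(X)|\le n^{-2}$ whenever $|X|\le n^{D+1}$. This event has probability at least $1-Cn^{-2}$.

Let $h=\max(\sigma,n^{-1/(r+1)})$. Partition $\mathbb R^r$ into boxes with sides $a_1=c/L$ and $a_2=\dots=a_r=ch/L$. Only $\widetilde O(N_{r-1})$ boxes meet the ball of radius $C\sqrt L+1$. Let $\Pi$ be the identity if $h=\sigma$, and the projection on the first coordinate otherwise.

Consider a box with center $y^0$ that lies within $n^{-2}$ of $Oz^0$ for some good $z^0$. Put $v(y)=O^\top\Pi(y-Oz^0)$. On the complex polydisc $|y_i-y_i^0|\le a_i$, we have $|\Omega^{1/2}v(y)|\le1/L$ if $c$ is small.

By Step 2, the Taylor coefficients of $\mathsf m(z^0+v(y))$ in the variables $(y_i-y_i^0)/a_i$ are at most $3L^j$. On the box these variables have modulus at most $1/2$. Truncate at degree $CL$ in each variable and round the coefficients to multiples of $n^{-2}$. The error on the box is $\widetilde O(n^{-2})$.

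Suppose now that $z(X)$ is good, $|X|\le n^{D+1}$, and $y(X)$ lies in this box. If $h=\sigma$, then $|z(X)-z^0-v(y(X))|\le n^{-2}$. Otherwise this distance is at most $Ch=C\sqrt{N_{r-1}/n}$. By (EC.3), the polynomial approximates $\mathsf m(z(X))$ within $\widetilde O(\sqrt{N_{r-1}/n})$.

Let $\mathcal H$ consist of all piecewise polynomials with these degree, coefficient, and grid constraints, composed with all rounded linear maps. Set them to zero outside the retained boxes and clip them to $[-L^j,L^j]$. This class does not depend on $P$, and $\log|\mathcal H|=\widetilde O(N_{r-1}+p_{\max})$. It contains a function whose squared $L^2$ distance from $\mu_j$ is $\widetilde O(N_{r-1}/n)$.

*Step 5: least squares.* Regress $U^j$, clipped to $[-L^j,L^j]$, over $\mathcal H$. Its regression function $\bar\mu_j$ differs negligibly from $\mu_j$. The excess squared loss of $g\in\mathcal H$ is bounded by $4L^{2j}$ and has variance at most $16L^{2j}\|g-\bar\mu_j\|_2^2$. Bernstein's inequality and a union bound (as in Györfi et al. 2002, Chapter 7) give
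$$\|\widehat\mu_j-\bar\mu_j\|_2^2\le3\min_{g\in\mathcal H}\|g-\bar\mu_j\|_2^2+CL^{2j}\frac{\log|\mathcal H|+L}n$$
with probability at least $1-n^{-J}/K$. Summing over $j$ proves the proposition. $\square$

## EC.5. Proof of Theorem 4.1

*Step 1: a family of models.* Use the loadings in the definition of visibility and take $\Sigma=I$. Write $f=(y,y',z)$, where $y$ loads on $w$, $y'$ on the other columns in $\mathcal T$, and $z\in\mathbb R^q$ on the columns in $\mathcal C$.

Let $\mathcal B=\{-1+2k/J:0\le k\le J\}$. Let $\psi_0=1,\psi_1,\dots,\psi_J$ be the orthonormal polynomials of the uniform law on $\mathcal B$, so that $|\psi_j|\le\sqrt{J+1}$ on $\mathcal B$. Put $c_J=(J+1)^{-3/2}/4$. Call functions $\tau_0,\dots,\tau_J:\mathbb R^q\to[-c_J,c_J]$ *admissible* if they are 1-Lipschitz and
$$\mathbb E\tau_0(Z)=\mathbb E\tau_1(Z)=0,\qquad\mathbb E\{Z\tau_0(Z)\}=0.$$
Given such functions, draw $(B,z)\in\mathcal B\times\mathbb R^q$ from
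$$\mathbb P(B=a,\ z\in dz)=\frac1{J+1}\Bigl\{1+\sum_{j=0}^J\tau_j(z)\psi_j(a)\Bigr\}\phi(z)\,dz.$$
Let $y-B$ and $y'$ be standard normal, mutually independent, and independent of $(B,z)$. The expression in braces lies in $[3/4,5/4]$ and $\mathbb Ef=0$, so Assumption 2.1 holds.

The observation $X$ consists of $\zeta=z+\sigma Z$ and independent noise with a fixed law. Put $\lambda=1/(1+\sigma^2)$ and $\bar\tau(\zeta)=\mathbb E\tau(\lambda\zeta+\sigma\sqrt\lambda Z)$. Given $X$,
$$U=B+\sqrt{1+\sigma^2}\,Z,\qquad\mathbb P(B=a\mid X)=\frac{1+\sum_{j=1}^Jt_j\psi_j(a)}{J+1},\qquad t_j=\frac{\bar\tau_j(\zeta)}{1+\bar\tau_0(\zeta)}.\tag{EC.4}$$
This verifies Assumption 2.3.

For Assumption 2.2, note that $V_t\preceq I$. Put $\omega_t=e^t+\sigma^2$ and $W_a=1+\sum_j\psi_j(a)\bar\tau_j$. The posterior probabilities of $B$ given $g_t=(g_y,g_{y'},g_z)$ are
$$\pi_a\propto W_a(g_z/\alpha_t)\exp\{ag_y/(\alpha_t\omega_t)-a^2/(2\omega_t)\}.$$
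Gaussian conditioning and Tweedie's formula give $\xi_{y'}=g_{y'}/\omega_t$ and
$$\xi_y=\frac{g_y}{\omega_t}+\alpha_t\Bigl(1-\frac1{\omega_t}\Bigr)\sum_aa\pi_a,\qquad\xi_z=\lambda g_z+\alpha_t\sigma^2\sum_a\pi_a\nabla\log W_a(g_z/\alpha_t).$$

We have $3/4\le W_a\le5/4$ and $|\nabla W_a|\le C$. Gaussian smoothing gives $\sigma^2\|\nabla^2W_a\|\le C$. Each nonlinear term is therefore $\alpha_t$ times a bounded Lipschitz function of
$$\bigl(g_y/(\alpha_t\omega_t),\ g_z/\alpha_t,\ 1/\omega_t\bigr).$$
The functions $1/(\alpha_t\omega_t)$ and $1/\omega_t$ are bounded and have bounded derivatives. Hence $|\xi(0,t)|+\|\nabla_g\xi\|\le C$ and $|\partial_t\xi|\le C(1+|g|)$, with $C$ depending only on $(r,J)$. Every admissible family thus defines a member of $\mathcal P$.

*Step 2: no set is calibrated under all nearby laws.* For $t\in[-2c_J,2c_J]^{m\times J}$, let $Q_t$ be the law of $m^{-1/2}\sum_\ell U_\ell$, where the $U_\ell$ are independent and follow (EC.4) with coefficients $t_{\ell j}$. For $s\in\mathbb R^m$, let $t^{j,k}$ be obtained by adding $ks$ to column $j$.

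**Lemma EC.1.** *Fix $C_1\ge1$. There are $c,d_0,m_0>0$ with the following property. Suppose that $m\ge m_0$, $\bar s=m^{-1}\sum_\ell s_\ell>0$, $\max_\ell|s_\ell|\le C_1\bar s$, and $d=\sqrt m\,\bar s\le d_0$. Suppose also that all $t^{j,k}$, $1\le j\le J$, $0\le k\le J$, lie in the stated range. Then every set $S$ with at most $J$ boundary points satisfies*
$$\max_{1\le j\le J,\ k\in\{0,\dots,J\}}|Q_{t^{j,k}}(S)-(1-\alpha)|\ge c\,d\,(d+m^{-1/2})^{J-1}.$$

*Proof.* Let $\mu$ and $\nu^2\in[1,3]$ be the mean and variance of $Q_t$. Define
$$\gamma_k=\nu^{-k}\mathbb E[\mathrm{He}_k(Z)\mathbf 1\{\mu+\nu Z\in S\}].$$
The function $\varsigma(x)=\mathbf 1\{\mu+\nu x\in S\}-(1-\alpha)$ changes sign at most $J$ times. Choose a polynomial $P$ of degree at most $J$ with the same sign almost everywhere and $\mathbb E|P(Z)|=1$. Then $\mathbb E\{\varsigma(Z)P(Z)\}\ge\min(\alpha,1-\alpha)$. The Hermite coefficients of $P$ are bounded by equivalence of norms. Hence, for some $c_0=c_0(J,\alpha)>0$,
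$$\max\{|\gamma_0-(1-\alpha)|,|\gamma_1|,\dots,|\gamma_J|\}\ge c_0.\tag{EC.5}$$

Let $F_j(k)=Q_{t^{j,k}}(S)$ for real $k\in[0,J]$. Put $\varrho_j=\{j!(J+1)\}^{-1}\sum_aa^j\psi_j(a)$, which is nonzero. We claim that, for integers $i\ge0$ with $ij\le J$,
$$F_j^{(i)}(k)=\bigl(\varrho_j\,d\,m^{-(j-1)/2}\bigr)^i\{\gamma_{ij}+O(d+m^{-1/2})\}.\tag{EC.6}$$

Write $g(x)=\mathbb P(x+\sqrt{1+\sigma^2}Z\in S)$. Its derivatives of each fixed order are bounded uniformly in $S$. We have $F_j(k)=\mathbb Eg(m^{-1/2}\sum_\ell B_\ell)$, and the law of each $B_\ell$ is affine in $k$. Thus $F_j^{(i)}(k)$ is the sum, over ordered distinct indices $\ell_1,\dots,\ell_i$, of $s_{\ell_1}\cdots s_{\ell_i}$ times
$$\frac1{(J+1)^i}\sum_{a_1,\dots,a_i\in\mathcal B}\psi_j(a_1)\cdots\psi_j(a_i)\,\mathbb Eg\Bigl(Y+\frac{a_1+\dots+a_i}{\sqrt m}\Bigr).$$
Here $Y$ is $m^{-1/2}$ times the sum of the remaining $B_\ell$. Since $\psi_j$ is orthogonal to polynomials of degree below $j$, Taylor's theorem shows that this expression equals
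$$\varrho_j^im^{-ij/2}\{\mathbb Eg^{(ij)}(Y)+O(m^{-1/2})\}.$$

The mean and variance of $Y$ are within $O(d+m^{-1/2})$ of $\mu$ and $\nu^2-1-\sigma^2$. Replacing its bounded summands one at a time by Gaussian variables with the same two moments therefore gives $\mathbb Eg^{(ij)}(Y)=\gamma_{ij}+O(d+m^{-1/2})$.

Finally, the sum of $s_{\ell_1}\cdots s_{\ell_i}$ over distinct indices is $(d\sqrt m)^i\{1+O(1/m)\}$. The sum of its absolute values is $O\{(d\sqrt m)^i\}$. This proves (EC.6).

Choose $d_0$ and $m_0$ so that the error in braces in (EC.6) is at most $c_0/2$. If $|\gamma_0-(1-\alpha)|\ge c_0$, the case $i=0$ proves the lemma. Otherwise (EC.5) gives $|\gamma_l|\ge c_0$ for some $1\le l\le J$, and we apply (EC.6) twice.

- With $(i,j)=(l,1)$, the $l$th finite difference of $F_1$ on $\{0,\dots,l\}$ has modulus at least $cd^l\ge cd^J$.
- With $(i,j)=(1,l)$, we get $|F_l(1)-F_l(0)|\ge cdm^{-(l-1)/2}\ge cdm^{-(J-1)/2}$.

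Both differences are at most $2^J$ times the maximum in the lemma, which completes the proof. $\square$

*Step 3: the term $\sqrt{m/n}$.* We shift the conditional law at all contexts while keeping the core centered. Let
$$\chi(\zeta)=c_*\{\cos(\lambda\zeta_1)-e^{-\lambda/2}\},$$
where $c_*$ is a small constant. Under $\zeta\sim\mathcal N(0,\lambda^{-1}I)$, it has mean zero and variance $v\asymp c_*^2$. For $\theta\in\mathbb R^J$, prescribe
$$\bar\tau_0=-\theta_1\chi/v,\qquad\bar\tau_1=(\chi+\theta_1)(1+\bar\tau_0),\qquad\bar\tau_j=\theta_j(1+\bar\tau_0)\quad(j\ge2).$$

The map $\tau\mapsto\bar\tau$ sends $\cos(kz_1)$ to $e^{-k^2\sigma^2\lambda/2}\cos(k\lambda\zeta_1)$. For $k\le2$ the multiplier lies in $[e^{-1},1]$. The prescribed functions therefore come from cosine polynomials $\tau_j$ of degree at most two. These are even, and
$$\mathbb E\tau_0=0,\qquad\mathbb E\tau_1=\theta_1-\theta_1\mathbb E\chi^2/v=0.$$
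They are admissible when $c_*$ and then $|\theta|$ are small. They differ uniformly by $O(|\theta|)$ from their values at $\theta=0$. In (EC.4), we obtain $t_1=\chi+\theta_1$ and $t_j=\theta_j$ for $j\ge2$.

Let $\epsilon=c'/\sqrt{n+m}$. Consider the $J^2+1$ vectors $\theta$ with one coordinate in $\{0,\epsilon,\dots,J\epsilon\}$ and the others zero. Each law of $(B,z)$ has $\chi^2$-divergence $O(\epsilon^2)$ from the law at $\theta=0$. By data processing, the laws of $\mathcal D$ are within total variation $Cc'$ of each other. For small $c'$, the minimum of their densities has integral at least $1/2$.

At each value of $\mathcal D$, apply Lemma EC.1 with $s_\ell=\epsilon$ and $S=\sqrt m\,\widehat S$. Summing the risks gives
$$\mathcal R_J\ge c\,\rho_J\bigl(\sqrt{m/n}\bigr).$$
This proves the theorem when $m\ge c''N_q$, for any fixed $c''>0$.

*Step 4: the term $\sqrt{N_q/n}$.* Suppose $m<c''N_q$. Divide $[0,1]^q$ into $N'=\lfloor N_q^{1/q}\rfloor^q$ equal cubes. Their side $h$ is at least $\max(\sigma,n^{-1/(q+2)})$, and $N'\ge2^{-q}N_q$. Let $\mathsf b_i(z)$ be $h^{-1}$ times the sup-norm distance from $z$ to the complement of cube $i$. Take
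$$\tau_0=0,\qquad\tau_j=\sum_{i=1}^{N'}\theta_{ji}\{\mathsf b_i-\mathbb E\mathsf b_i(Z)\},\qquad|\theta_{ji}|\le a:=c_J\sqrt{N'/n}.$$
Since $a\le c_Jh$, these functions are admissible. Give the $\theta_{ji}$ independent priors with density $a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$. Denote the joint prior density by $\varpi$.

Because $\tau_0=0$, the analysis contexts are independent of $\theta$, and $\lambda\zeta_\ell\sim\mathcal N(0,\lambda I)$. Call the concentric cube of side $h/2$ the *middle* of a cube. With probability at least $1/2$, at least $c_1m$ of the points $\lambda\zeta_\ell$ lie in middles. Condition on any such contexts, and let $\mathcal O$ index the occupied middles. Then $|\mathcal O|\le m$.

Set $\epsilon=c'a/\sqrt m$. Let $v^{j,k}$ be the shift that adds $k\epsilon$ to $\theta_{ji}$ for every $i\in\mathcal O$. It changes the array in (EC.4) to $t^{j,k}$, with
$$s_\ell=\epsilon\sum_{i\in\mathcal O}\{\bar{\mathsf b}_i(\zeta_\ell)-\mathbb E\mathsf b_i(Z)\}.$$
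If $\lambda\zeta_\ell$ lies in the middle of cube $i$, then $\bar{\mathsf b}_i(\zeta_\ell)\ge c_2$, because $\sigma\le h$. Also $\sum_{i\in\mathcal O}\mathbb E\mathsf b_i\le m/N'\le c_1c_2/2$ for small $c''$. Hence $|s_\ell|\le\epsilon$ and $\bar s\ge c_1c_2\epsilon/2$. Lemma EC.1 applies with $d\asymp c'\sqrt{N_q/n}$.

It remains to show that these shifts are hard to detect. The prior has Fisher information $\pi^2a^{-2}I$, so
$$\int|\varpi(\theta+v^{j,k})-\varpi(\theta)|\,d\theta\le\pi|v^{j,k}|/a\le\pi Jc'.$$
When both parameters lie in the support, the $\chi^2$-divergence between the corresponding laws of one training tensor is at most $C\epsilon^2m/N'\le Cc'^2/n$.

Let $p_\theta$ be the density of the training sample and auxiliary randomness. By the last two bounds, each joint density $\varpi(\theta+v^{j,k})p_{\theta+v^{j,k}}$ is within $Cc'$ of $\varpi(\theta)p_\theta$ in $L^1$. For small $c'$, the minimum of these $J^2+1$ densities has integral at least $1/2$.

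The conditional Bayes risk is unchanged by the substitution $\theta\mapsto\theta+v^{j,k}$ in its defining integral. Sum these $J^2+1$ representations and bound each joint density below by their minimum. Where the minimum is positive, all shifted parameters are admissible, so Lemma EC.1 bounds the sum of the losses from below. The conditional Bayes risk is therefore at least $c\,\rho_J(\sqrt{N_q/n})$. Averaging over the contexts completes the proof. $\square$

## EC.6. Proof of Theorem 4.2

The upper bound is trivial for $m>n$. Otherwise, apply Theorem 3.1 to the pilot of Proposition 3.1, whose failure probability $n^{-J}$ is smaller than the claimed rate. Theorem 4.1 with $q=r-1$ gives the matching lower bound.

For the distribution function, (EC.2) with $J=1$ gives the upper bound after $\widehat F$ is rescaled and clipped to $[0,1]$. Conversely, let $\widetilde F$ be any estimate of the continuous conditional distribution function $F_V$, and set
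$$b=\inf\{x\in\mathbb Q:\widetilde F(x)\ge1-\alpha\}.$$
Then $|F_V(b)-(1-\alpha)|\le\|\widetilde F-F_V\|_\infty$. The minimax Kolmogorov risk is therefore at least $\mathcal R_1$. $\square$
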